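# How Fast Can Model Dispersal Merge Regional Models? The Optimal Tradeoff Between Merging Time and Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FedMeld, satellites carry models one way around a ring of $M$ regions, and each region takes a convex combination of its own model and the one that arrives. With a common mixing ratio, the models need order $M^2$ mix cycles to merge. Ratios that depend on region and time can merge them faster, but they give the regions unequal influence, which inflates the gradient noise. We determine the optimal tradeoff up to absolute constants. If the noise variance may exceed that of central averaging by a factor $1+\chi$ in every cycle, the optimal merging time is $\Theta(M+\min\{M^2,(M/\chi)^{3/2}\})$. If this budget applies only on average, it is $\Theta(M+\min\{M^2,M\ln M/\chi\})$. Thus any fixed positive excess of noise reduces $M^2$ to $M^{3/2}$ or to $M\ln M$, whereas linear merging time is incompatible with linear speedup. Time-invariant ratios remain quadratic at every fixed budget. The proofs represent model dispersal exactly as a product of orthogonal projections.

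## I. Introduction

FedMeld, proposed by Chen, Chen and Huang [1], trains a model across distant regions without ground stations or inter-satellite links. A store-carry-forward (SCF) satellite picks up the model of one region and mixes it into that of the next with a ratio $\alpha$. The authors optimize a single common ratio and suggest adaptive ratios as an extension. They also observe that $M-1$ mixings bring information from every region to every other. However, the weights of that information are then very uneven, and a common ratio needs order $M^2$ mixings to even them out.

Earlier work on this quadratic barrier is of two kinds. The first proves *lower bounds for time-invariant rules*. Gerencsér [2] showed that every fixed Markov chain on a cycle with uniform stationary law needs quadratic time. Olshevsky and Tsitsiklis [3] proved a quadratic bound for smooth memoryless averaging rules on a line. The second obtains *linear time from additional resources*, such as extra states [4] or time-varying exchanges in both directions [5]. FedMeld has neither resource.

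Two further works are close to ours. Apers, Ticozzi and Sarlette [6] showed that the speed of a lifted chain depends sharply on whether the target distribution must stay invariant. They either impose that constraint or drop it. Wang, He, Alghunaim and Yuan [7] showed that time variation can destroy the linear speedup of Push-Pull, and found the effective number of nodes of a given periodic network. To our knowledge, the best merging time for a given loss of effective nodes has not been determined.

We therefore ask two questions. 1) If the ratios may depend freely on region and time, how much extra gradient noise must be accepted to merge faster? 2) Which schedules attain this limit?

Our starting point is geometric. Draw each region as an arc whose length is its influence on the eventual common model. Because satellites travel one way, successive partitions into arcs interlace, and *each mixing is exactly an orthogonal projection*. Our contributions are as follows.

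- **Lower bounds for all schedules:** The cubes of the influences must sum to a constant during every merge. Moreover, merging in fewer than $cM^2$ cycles costs a total excess noise of order at least $M\ln M$. Unlike [2], [3], these bounds allow arbitrary time variation and nonuniform influence.
- **Matching constructions:** We attain both bounds for every $M$ and every noise budget. The per-cycle budget requires a moving multiscale peak of influence, which we steer by a chip-firing game.
- **Necessity of time variation:** Ratios that depend only on the region need $\Omega(M^2/(1+\chi))$ cycles.

Section II defines the model and metrics. Section III proves the representation and states the lower bounds. Section IV solves the two design problems, Section V compares the results, and Section VI concludes. Table I lists the notation.

**Table I. Main notation**

| Notation | Definition |
|---|---|
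| $M$, $\mathbf u$ | Number of regions and the vector $(1/M,\dots,1/M)$ |
| $\alpha_{t,i}$, $A_t$ | Ratio of region $i$ and mixing matrix in cycle $t$ |
| $\tau$ | Merging time |
| $\mathbf p_t$, $\chi_t$ | Influence vector and excess noise |
| $z_t$, $\Pi_t$ | Partition and its averaging projection |

## II. Models and Metrics

### A. Learning Model

Regions are indexed modulo $M\ge2$. As in [1], a mix cycle has $K$ training rounds with an SCF satellite, followed by $\delta$ rounds during its flight to the next region. Let $\mathbf w_{t,i}$ be the model of region $i$ at the start of cycle $t$. Let $\mathbf g_{t,i}$ and $\mathbf h_{t,i}$ be the sums of its client-averaged stochastic gradients in these two phases. With a common learning rate $\eta$,

$$\mathbf w_{t+1,i}=(1-\alpha_{t,i})(\mathbf w_{t,i}-\eta\mathbf g_{t,i}-\eta\mathbf h_{t,i})+\alpha_{t,i}(\mathbf w_{t,i-1}-\eta\mathbf g_{t,i-1}).\tag{1}$$

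A *schedule* is an array $\alpha_{t,i}\in[0,1]$ fixed in advance. The scheme of [1] has $\alpha_{t,i}\equiv\alpha$. For every staleness $\delta$, the mixing part of (1) acts on each model coordinate by

$$(A_tx)(i)=(1-\alpha_{t,i})x(i)+\alpha_{t,i}x(i-1).$$

Write $A_{t:s}=A_{t-1}\cdots A_s$, with $A_{s:s}=I$.

### B. Performance Metrics

The *spread* of $x$ is $\operatorname{osc}x=\max_i x(i)-\min_i x(i)$. No $A_t$ increases it.

**Definition 1 (Merging time).** The merging time $\tau$ is the least $T$ such that $\operatorname{osc}(A_{s+T:s}x)\le\frac12\operatorname{osc}x$ for all $s\ge0$ and all $x$.

We consider schedules with $\tau<\infty$. A product of fewer than $\lfloor M/2\rfloor$ mixing matrices has two rows with disjoint supports, so

$$\tau\ge\lfloor M/2\rfloor.\tag{2}$$

As $t\to\infty$, $A_{t:s}$ converges to $\mathbf 1\mathbf p_s^{\top}$ for a probability vector $\mathbf p_s$. We call $p_s(i)$ the *influence* of region $i$. These vectors form the classical absolute probability sequence (see [8]) and satisfy $\mathbf p_t^\top=\mathbf p_{t+1}^\top A_t$, that is,

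$$p_t(i)=(1-\alpha_{t,i})p_{t+1}(i)+\alpha_{t,i+1}p_{t+1}(i+1).\tag{3}$$

Iterating (3) and taking the limit shows that it has no other solution in probability vectors.

By (1) and (3), the virtual global model $\overline{\mathbf w}_t=\sum_ip_t(i)\mathbf w_{t,i}$ obeys

$$\overline{\mathbf w}_{t+1}=\overline{\mathbf w}_t-\eta\sum_ip_t(i)\mathbf g_{t,i}-\eta\sum_i(1-\alpha_{t,i})p_{t+1}(i)\mathbf h_{t,i}.\tag{4}$$

Suppose the regional gradient noises are independent with variance $\sigma^2$. Each step of the first phase then injects variance $\eta^2\sigma^2\|\mathbf p_t\|_2^2$. By (3), each step of the second phase injects at most that much. Central averaging would inject $\eta^2\sigma^2/M$.

**Definition 2 (Excess noise).** Set

$$\chi_t=M\|\mathbf p_t\|_2^2-1=M\|\mathbf p_t-\mathbf u\|_2^2,\qquad \overline\chi=\limsup_{T\to\infty}\frac1T\sum_{t<T}\chi_t .$$

The effective number of regions, analogous to the count in [7], is $M/(1+\overline\chi)$. By *linear speedup* we mean $\overline\chi=O(1)$.

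**Remark 1 (Meaning of the metrics).** Take the loss $w^2/2$ in every region, one gradient step per cycle, $\delta=0$ and $0<\eta<1$. By (4), the long-run average of $\mathbb E\,\overline w_t^{\,2}$ is $\frac{\eta\sigma^2}{2-\eta}\cdot\frac{1+\overline\chi}{M}$. Thus $1+\overline\chi$ multiplies the error floor.

The merging time measures the worst-case drift between regions. Let $x_{t+1}=A_tx_t+\xi_t$ and $x_0=\xi_{-1}$, where each $\xi_t$ has spread at most $G$. A geometric sum gives $\operatorname{osc}x_t\le2G\tau$. Conversely, choose $s$ and $x$ with $\operatorname{osc}x=1$ and $\operatorname{osc}(A_{s+\tau-1:s}x)>\frac12$. The inputs $\xi_{t-1}=GA_{t:s}x$ for $s\le t<s+\tau$, and zero otherwise, produce a spread above $G\tau/2$.

## III. Projection Representation and Merging Analysis

### A. Projection Representation

A *partition* is a nondecreasing map $z:\mathbb Z\to\mathbb R$ with $z(i+M)=z(i)+1$. Its cell $i$ is $(z(i-1),z(i)]$, which may be empty. Given a partition $z_t$, let $\Pi_t$ replace a 1-periodic function by its mean on each nonempty cell. This is an orthogonal projection in $L^2[0,1]$. The next lemma comes from the usual quantile coupling.

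**Lemma 1 (Dispersal is projection).** Let probability vectors $\mathbf p_t$ satisfy (3). There are partitions $z_t$ with cell lengths $p_t(i)$ such that

$$z_t(i-1)\le z_{t+1}(i)\le z_t(i).\tag{5}$$

If $x_{t+1}=A_tx_t$ and $f_t$ equals $x_t(i)$ on cell $i$ of $z_t$, then $f_{t+1}=\Pi_{t+1}f_t$. Conversely, every sequence of partitions satisfying (5) arises in this way from some ratios.

*Proof.* Choose $z_0$ with cell lengths $\mathbf p_0$, and set $z_{t+1}(i)=z_t(i-1)+(1-\alpha_{t,i})p_{t+1}(i)$. By (3),

$$z_t(i)-z_{t+1}(i)=\alpha_{t,i+1}p_{t+1}(i+1)\ge0 .$$

So (5) holds. The new cell $i$ consists of a length $\alpha_{t,i}p_{t+1}(i)$ of the old cell $i-1$ and a length $(1-\alpha_{t,i})p_{t+1}(i)$ of the old cell $i$. If it is nonempty, the mean of $f_t$ on it is $(A_tx_t)(i)$.

For the converse, let $\alpha_{t,i}$ be the fraction of the new cell $i$ that lies in the old cell $i-1$, or $0$ if the new cell is empty. Adding the two pieces of each old cell gives (3). ∎

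### B. Merging Analysis

The first bound shows that the third moment of the influences limits the speed.

**Theorem 1 (Cubic bound).** For every schedule and every $s\ge0$,

$$\sum_{t=s}^{s+\tau}\sum_ip_t(i)^3\ge\frac1{60}.$$

In particular, if $\chi_t\le\chi$ for all $t$, then $\tau\ge\frac1{960}\min\{M^2,(M/\chi)^{3/2}\}$.

*Proof.* See Appendix A. ∎

Here and below, $1/0=\infty$. The case $\chi=0$ covers all time-varying doubly stochastic schedules. The one-way motion is essential: on a two-way ring of even size, such schedules can average exactly in $M/2$ steps [5].

Theorem 1 leaves open a short burst of concentrated influence. The next theorem shows that such a burst has a logarithmic cost.

**Theorem 2 (Noise cost of one fast merge).** Let $c_0=10^{-5}$. If $\tau\le c_0M^2$, then for every $s\ge0$,

$$\sum_{t=s}^{s+2\tau-1}\chi_t\ge c_0M\ln M .$$

*Proof.* See Appendix B. ∎

Without time variation, a much stronger bound holds.

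**Theorem 3 (Time-invariant ratios).** If $\alpha_{t,i}=\alpha_i$ and $\chi_t\le\chi$ for all $t$, then $\tau\ge M^2/(200(1+\chi))$.

*Proof.* See Appendix C. ∎

## IV. Schedule Optimization

### A. Problem Formulation

For a budget $\chi\ge0$, we minimize over all schedules:

$$\mathcal P1:\ \min\ \tau\quad\text{s.t.}\quad\overline\chi\le\chi;\qquad\qquad \mathcal P2:\ \min\ \tau\quad\text{s.t.}\quad\chi_t\le\chi\ \text{ for all }t.$$

Denote the optimal values by $\tau_{\rm av}(M,\chi)$ and $\tau_{\rm pk}(M,\chi)$. Problem $\mathcal P1$ controls the long-run noise. Problem $\mathcal P2$ controls it in every cycle, and so also limits any single region's influence to $\sqrt{(1+\chi)/M}$.

The schedule $\alpha_{t,i}\equiv\frac12$ has $\chi_t=0$. Its circulant matrix has eigenvalue moduli $\cos(\pi k/M)\le e^{-\pi^2k^2/(2M^2)}$ for $|k|\le M/2$. By Cauchy–Schwarz and Parseval, each row of its $M^2$-th power is within $\ell^1$ distance $(2\sum_{k\ge1}e^{-\pi^2k^2})^{1/2}<\frac12$ of $\mathbf u$. Hence

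$$\tau_{\rm av}\le\tau_{\rm pk}\le M^2.\tag{6}$$

### B. Reduction to Moving Partitions

We design partitions $0=y(0)\le\dots\le y(M)=1$ of the unit interval. A *move* from $y$ to $y'$ is one of the following:

- a *left move*, with $y(k-1)\le y'(k)\le y(k)$ for all $0<k<M$;
- a *right move*, with $y(k)\le y'(k)\le y(k+1)$ for all $0<k<M$.

The reverse of a right move is a left move, and vice versa. The *energy* of a collection of cells is the sum of their squared lengths.

A *block* is a finite sequence of moves that starts and ends at the uniform partition. Its operator $\Phi$ is the product of the projections of all its partitions, applied in order. The block is *merging* if $\operatorname{osc}\Phi f\le\frac12$ for every measurable $f:[0,1]\to[0,1]$.

**Lemma 2.** A merging block of $T$ moves yields a schedule with $\tau\le2T$ in which $\|\mathbf p_t\|_2^2$ runs periodically through the energies of the block. Every region has long-run average influence $1/M$.

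*Proof.* Extend the partitions $y_t$ periodically. Put $z_t(i)=y_t(i-n_t)$, where $n_t$ counts the right moves made so far. Then (5) holds. Lemma 1 gives ratios for $T$ cycles that halve the spread, together with a solution of (3) that starts and ends at $\mathbf u$.

Concatenate copies of these ratios, rotating the $k$-th copy by $k$ regions. The rotated cell lengths solve (3) for all $t$, so they are the influences. Any $2T$ consecutive cycles contain a whole copy, and the influences over $M$ consecutive copies average to $\mathbf u$. ∎

We also need to change partitions quickly at a controlled energy.

**Lemma 3 (Rearrangement).** Suppose $n$ consecutive cells cover an interval $V$. They can be changed into any other division of $V$ into $n$ cells in $2n$ moves, with all other cells fixed. Throughout, their energy is at most the sum of the initial and final energies.

*Proof.* Let the two divisions have endpoints $y(0),\dots,y(n)$ and $y'(0),\dots,y'(n)$. Put $y'(k)=y'(0)$ for $k<0$, and define

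$$y_s(k)=\max\{y(k),\,y'(k-n+s)\},\qquad 0\le s\le n.$$

The ends of $V$ stay fixed, and $y_s(k)\le y_{s+1}(k)\le y_s(k+1)$. So $n$ right moves lead from $y$ to $\max\{y,y'\}$. An increment of a maximum is at most the larger of the two increments, which gives the energy bound. Exchange $y$ and $y'$ and reverse time to obtain the remaining $n$ moves. ∎

### C. Optimal Schedule Under the Average Budget

**Theorem 4 (Solution of $\mathcal P1$).** For all $M\ge2$ and $\chi\ge0$, with absolute constants,

$$\tau_{\rm av}(M,\chi)=\Theta\Big(M+\min\Big\{M^2,\frac{M\ln M}{\chi}\Big\}\Big).$$

*Proof.* By Theorem 2, either $\tau>c_0M^2$ or $\overline\chi\ge c_0M\ln M/(2\tau)$. With (2), this gives the lower bound.

For the upper bound, let $y^{(n)}(k)=\min\{k/n,1\}$, which has energy $1/n$. Passing from $y^{(n)}$ to $y^{(n-1)}$ is a right move, because $\frac kn\le\frac k{n-1}\le\frac{k+1}n$ for $k\le n-1$. Go from $n=M$ down to $n=1$ and back. This block has $2M-2$ moves, and it averages exactly because $y^{(1)}$ has only one nonempty cell. Its total excess noise is at most

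$$2\sum_{n=1}^M\Big(\frac Mn-1\Big)\le2M\ln M .$$

For $\chi>0$, pad the block with moves that change nothing until its length is at least $2M\ln M/\chi$. Lemma 2 and (6) finish the proof. ∎

### D. Optimal Schedule Under the Per-Cycle Budget

Theorem 1 suggests what to build. A cell of length about $1/S$ adds about $S^{-2}$ to the energy and $S^{-3}$ to the cubic sum. We should therefore use such cells for about $S^3$ cycles, with $S\approx\sqrt{M/\chi}$. The large cell must be moved cheaply, and it must always land where averaging is useful. Nested windows achieve the first goal, and chip-firing on a path [12] achieves the second.

*1) Parameters.* Fix an integer $S$ with $32\le S\le M$. Let $m=\min\{M,\lfloor S^2/32\rfloor\}$, and let $J\ge0$ be the least integer with $(5/2)^J\ge m/S$. The *base partition* has $m$ equal cells followed by $M-m$ empty ones.

*2) Chips.* Keep a function $\psi$ on $\{0,\dots,S\}$, initially $\psi(c)=64c(S-c)$. Site $c\in\{1,\dots,S-1\}$ holds

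$$\rho(c)=2\psi(c)-\psi(c-1)-\psi(c+1)$$

chips, initially $128$. Set $\rho=0$ at all other integers, and let $N=\sum_c\rho(c)$. A site with at least two chips may be *fired*, which lowers $\psi(c)$ by one. This sends one chip to each neighbor. A chip sent to $0$ or $S$ is lost.

*3) Windows.* Let $\phi_j$ be the law of a sum of three independent uniform variables on $\{0,\dots,2^j-1\}$, a discrete quadratic B-spline. For $a\in\mathbb Z$, define the chip density and the window

$$d_j(a)=\sum_c\phi_j(c)\rho(a+c),\qquad W_j(a)=\Big[\frac{a-1}S,\frac{a+3\cdot2^j-2}S\Big]\cap[0,1].$$

For $j\ge1$, the *children* of $a$ are $a'=a+k2^{j-1}$ with $k=0,1,2,3$. They satisfy $W_{j-1}(a')\subseteq W_j(a)$.

*4) Focusing.* Let $V$ consist of $5^{j+1}$ equal cells, and let $W\subseteq V$ be an interval. To *focus $V$ on $W$*, use Lemma 3 to put $5^j$ equal cells in $W$ and $2\cdot5^j$ equal cells in each of its two flanks. A flank may have length zero.

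> **Algorithm 1: Focusing block**
>
> 1. If $m<M$, rearrange the uniform partition into the base partition.
> 2. While $N\ge16S$, make one *pass*:
>    - Choose $a$ with $d_J(a)\ge8$.
>    - Choose an interval $V\supseteq W_J(a)$ made of $5^{J+1}$ consecutive nonempty base cells.
>    - Focus $V$ on $W_J(a)$, run Visit$(J,a)$, and undo the focus.
> 3. Undo Step 1.
>
> **Visit$(j,a)$.** If $j=0$, fire site $a$. Otherwise repeat six times:
> - Choose a child $a'$ that maximizes the current $d_{j-1}(a')$.
> - Focus $W_j(a)$ on $W_{j-1}(a')$, run Visit$(j-1,a')$, and undo the focus.
>
> **Early exit.** As soon as site $1$ or $S-1$ is fired, undo all open focuses and end the pass.

The chips are offline bookkeeping and do not depend on the data. Only the rearrangements consume mix cycles.

**Lemma 4.** Algorithm 1 is well defined. It produces a merging block of at most $4M+1700S^3$ moves, all of whose partitions have energy at most $1/M+400/S^2$.

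*Proof.* See Appendix D. ∎

**Remark 2 (Choice of the numbers 5 and 6).** A level-$j$ window has length of order $2^j/S$, uses $5^j$ cells, and is kept for $6^j$ firings. The energy is summable over the levels because $4<5$. The rearrangement time per firing is bounded because $5<6$. The loss of chip density is summable because $6<8$.

**Theorem 5 (Solution of $\mathcal P2$).** For all $M\ge2$ and $\chi\ge0$, with absolute constants,

$$\tau_{\rm pk}(M,\chi)=\Theta\Big(M+\min\Big\{M^2,\Big(\frac M\chi\Big)^{3/2}\Big\}\Big).$$

*Proof.* The lower bound follows from Theorem 1 and (2). For $\chi=0$, the upper bound is (6). For $\chi>0$, let $S=\max\{32,\lceil20\sqrt{M/\chi}\rceil\}$. If $S\le M$, Lemmas 2 and 4 give a schedule with $\chi_t\le400M/S^2\le\chi$ and $\tau=O(M+S^3)$. If $S>M$, then (6) gives $\tau_{\rm pk}\le S^3$. In both cases $\tau_{\rm pk}=O(M+(M/\chi)^{3/2})$, and we combine this with (6). ∎

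## V. Comparison of Schedules

Table II collects the results for a fixed budget $\chi>0$ as $M$ grows.

**Table II. Optimal merging time on a one-way ring**

| Allowed ratios | Noise constraint | Optimal $\tau$ |
|---|---|---|
| Depend on region only | $\chi_t\le\chi$ | $\Theta(M^2)$ |
| Depend on region and time | $\chi_t=0$ | $\Theta(M^2)$ |
| Depend on region and time | $\chi_t\le\chi$ | $\Theta(M^{3/2})$ |
| Depend on region and time | $\overline\chi\le\chi$ | $\Theta(M\ln M)$ |
| Depend on region and time | None | $\Theta(M)$ |

**Remark 3 (Price of linear merging time).** Require $\tau\le CM$ for a sufficiently large constant $C$. By Theorem 4, the largest effective number of regions is $\Theta(M/\ln M)$. By Theorem 5, the largest number that can be guaranteed in every cycle is $\Theta(M^{2/3})$.

**Remark 4 (Scope).** The noise interpretation relies on (1), in which each region keeps one model and trains continuously at a common learning rate. Schemes that pause training, rescale gradients or carry several models are outside this class. Our schedules equalize influence only over $M$ blocks, and we do not prove an end-to-end loss bound for non-IID data. The constants in Lemma 4 are large, so Algorithm 1 is an asymptotic construction. The block in Theorem 4 has small constants.

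## VI. Conclusion

We determined how fast adaptive mixing ratios can merge regional models for every budget of gradient noise. The quadratic barrier survives time variation alone, and it survives a fixed excess of noise alone. Together, the two reduce the merging time to order $M^{3/2}$ under a per-cycle budget and to order $M\ln M$ under an average budget. Both orders are optimal. Sharp constants and the corresponding tradeoff for several orbital planes remain open.

## Appendix A: Proof of Theorem 1

We use the Cauchy–Schwarz argument for products of projections known from quantum union bounds [9]. Okechukwu [10, Sec. 4] applies such an inequality to the first Fourier mode of a cycle in a load-balancing problem. Lemma 1 makes the argument available here.

Fix $s$ and let $\gamma(y)=\cos2\pi y$. Let $x_s(i)$ be the mean of $\gamma$ on cell $i$ of $z_s$, or $\gamma(z_s(i))$ if that cell is empty. Let $x_{t+1}=A_tx_t$, define $f_t$ as in Lemma 1, and put $f_{s-1}=\gamma$. Then $f_t=\Pi_tf_{t-1}$ for all $t\ge s$. Define

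$$D_t=\langle f_{t-1}-f_t,\gamma\rangle=\langle f_{t-1}-f_t,\ \gamma-\Pi_t\gamma\rangle .$$

For $t_1\ge s+\tau$ we have $\operatorname{osc}x_{t_1}\le1$. Since $\gamma$ has mean zero, $\langle f_{t_1},\gamma\rangle\le\frac12\|\gamma\|_1=1/\pi$. Hence

$$\sum_{t=s}^{t_1}D_t\ge\frac12-\frac1\pi>0.18 .\tag{7}$$

By Pythagoras, $\sum_t\|f_{t-1}-f_t\|_2^2\le\|\gamma\|_2^2=\frac12$. Since $\gamma$ is $2\pi$-Lipschitz, on a cell $I$ of length $\ell>0$,

$$\int_I(\gamma-\Pi_t\gamma)^2=\frac1{2\ell}\iint_{I\times I}(\gamma(y)-\gamma(y'))^2\,dy\,dy'\le\frac{\pi^2\ell^3}3 .$$

As $\pi/\sqrt6<1.3$, Cauchy–Schwarz gives, for any set $\mathcal T$ of times,

$$\sum_{t\in\mathcal T}|D_t|\le1.3\Big(\sum_{t\in\mathcal T}\|\mathbf p_t\|_3^3\Big)^{1/2}.\tag{8}$$

The first claim follows from (7), (8) and $(0.18/1.3)^2>1/60$.

Next, $\|\mathbf p_t\|_3\le\|\mathbf u\|_3+\|\mathbf p_t-\mathbf u\|_2$, so

$$\|\mathbf p_t\|_3^3\le4\big(M^{-2}+\|\mathbf p_t-\mathbf u\|_2^3\big).\tag{9}$$

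The second claim follows from $\|\mathbf p_t-\mathbf u\|_2^2\le\chi/M$ and $\tau+1\le2\tau$. ∎

## Appendix B: Proof of Theorem 2

Keep the notation of Appendix A. A *slab* is a set of $r$ consecutive times. Let $\omega_t(r)=\max_i\,[z_t(i)-z_t(i-r)]$.

**Step 1: a bound for a whole slab.** We claim that

$$\Big|\sum_{t'=t}^{t+r-1}D_{t'}\Big|\le16\pi\,\omega_t(r)^2 .\tag{10}$$

First, every $f_t$ has total variation at most $4$ per period. Indeed, the entries of $x_s$ are values of $\gamma$ at cyclically ordered points. Moreover, the identity

$$(A_tx)(i+1)-(A_tx)(i)=(1-\alpha_{t,i+1})\big(x(i+1)-x(i)\big)+\alpha_{t,i}\big(x(i)-x(i-1)\big)$$

shows that $A_t$ does not increase $\sum_i|x(i+1)-x(i)|$.

Let $F_{s-1}$ be a primitive of $\gamma$, and let $F_t$ be the linear interpolant of $F_{t-1}$ at the points $z_t(i)$. Then $F_t$ is periodic and $F_t'=f_t$ almost everywhere. Read backwards, these interpolations define a martingale, akin to the evolving-set martingale [11].

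Specifically, let $y$ lie in cell $i$ of $z_{t+r-1}$. Write $y$ as a convex combination of the endpoints of that cell. By (5), each $z_{t'}(k)$ is in turn a convex combination of $z_{t'-1}(k-1)$ and $z_{t'-1}(k)$. Continuing down to time $t$ gives a random variable $Y\in[z_t(i-r),z_t(i)]$ with

$$\mathbb EY=y,\qquad F_{t+r-1}(y)=\mathbb E F_{t-1}(Y).$$

In particular, $|Y-y|\le\omega:=\omega_t(r)$. Therefore

$$|F_{t+r-1}(y)-F_{t-1}(y)|=\Big|\mathbb E\int_y^Y\big(f_{t-1}(v)-f_{t-1}(y)\big)\,dv\Big|\le\omega\,\mathrm{TV}\big(f_{t-1};[y-\omega,y+\omega]\big).$$

Integrating over $y$ gives $\|F_{t+r-1}-F_{t-1}\|_1\le8\omega^2$. Integration by parts shows that the sum in (10) equals $\langle F_{t+r-1}-F_{t-1},\gamma'\rangle$. Since $|\gamma'|\le2\pi$, (10) follows.

**Step 2: choice of the slab length.** Let $\mathbf e_t=\mathbf p_t-\mathbf u$ and $\mathcal I=\{s,\dots,s+2\tau-1\}$. Suppose, for a contradiction, that

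$$\mathcal E:=\sum_{t\in\mathcal I}\|\mathbf e_t\|_2^2<c_0\ln M .$$

Let $\epsilon_t(k)$ be the sum of the $k$ largest numbers $|e_t(i)|$. Hardy's inequality [14, Thm. 326] states that $\sum_k(\frac1k\sum_{l\le k}b_l)^2\le4\sum_kb_k^2$ for $b_k\ge0$. Put $r_0=\lfloor\sqrt M\rfloor$, so that $2r_0\le M$ and $r_0\le\tau$. Keeping only the terms $k=2r$ gives

$$\sum_{r=1}^{r_0}\frac1r\Big(\frac1r\sum_{t\in\mathcal I}\epsilon_t(2r)^2\Big)\le16\,\mathcal E .$$

Since $\sum_{r\le r_0}1/r\ge\frac12\ln M$, some $r\le r_0$ satisfies

$$\frac1r\sum_{t\in\mathcal I}\epsilon_t(2r)^2\le32c_0 .\tag{11}$$

Cover $\{s,\dots,s+\tau\}$ by $\lceil(\tau+1)/r\rceil$ consecutive slabs of this length, starting at $s$. They all lie in $\mathcal I$. Call a slab *heavy* if it contains a time with $\|\mathbf e_t\|_2>1/\ln M$, and *light* otherwise. There are at most $c_0\ln^3M$ heavy slabs.

**Step 3: light slabs.** By (9), the sum of $\|\mathbf p_t\|_3^3$ over the light slabs is at most $4(2\tau/M^2+\mathcal E/\ln M)\le12c_0$. By (8), they contribute at most $1.3\sqrt{12c_0}<0.02$ to (7).

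**Step 4: heavy slabs.** Let $t'$ lie in the slab that starts at $t$. Iterating (5) gives $z_{t'}(i)\le z_t(i)\le z_{t'}(i+r)$. Hence

$$\omega_t(r)\le\omega_{t'}(2r)\le\frac{2r}M+\epsilon_{t'}(2r).$$

Square this, average over $t'$ in the slab, and sum over the heavy slabs. Using (11), $r^2\le M$ and $\ln^3M\le1.35M$, we obtain

$$\sum_{\text{heavy}}\omega_t(r)^2\le\frac{8r^2}{M^2}\,c_0\ln^3M+64c_0\le75c_0 .$$

By (10), the heavy slabs contribute at most $1200\pi c_0<0.04$. The total is below $0.06$, which contradicts (7). ∎

## Appendix C: Proof of Theorem 3

Here $A_t=A$ and $\mathbf p_t=\mathbf p$. Let $q=\|\mathbf p\|_2^2\le(1+\chi)/M$. We show that $\tau\ge M/(200q)$. For $q>1/20$ this follows from (2), so assume $q\le1/20$.

By (3), $\varphi=\alpha_ip(i)$ does not depend on $i$. Thus $\varphi\le\min_ip(i)\le1/M$. Let $z$ be a partition with cell lengths $\mathbf p$, and put $x(i)=e^{2\pi\mathrm i z(i)}$ and $\lambda=e^{-2\pi\mathrm i\varphi}$. The bound $|e^{-\mathrm i\theta}-1+\mathrm i\theta|\le\theta^2/2$ gives

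$$|(Ax)(i)-\lambda x(i)|\le2\pi^2\big(\alpha_ip(i)^2+\varphi^2\big)\le4\pi^2p(i)/M .$$

The matrix $A$ does not increase the seminorm $\|v\|_*=\sum_ip(i)|v(i)|$. Telescoping therefore yields

$$\|A^{2\tau}x-\lambda^{2\tau}x\|_*\le8\pi^2\tau q/M .$$

The real and imaginary parts of $A^{2\tau}x$ have spread at most $\frac12$. So all its entries lie within $\sqrt2/4$ of some number $b$ with $|b|\le\sqrt2$. Comparing a Riemann sum with $\int_0^1e^{2\pi\mathrm iy}dy=0$ gives $|\sum_ip(i)x(i)|\le\pi q$. Consequently,

$$\|\lambda^{2\tau}x-b\mathbf 1\|_*\ge\Big|\sum_ip(i)\overline{x(i)}\big(\lambda^{2\tau}x(i)-b\big)\Big|\ge1-\sqrt2\,\pi q>0.77 .$$

Thus $8\pi^2\tau q/M\ge0.77-\sqrt2/4>0.41$, which gives $\tau\ge M/(200q)$. ∎

## Appendix D: Proof of Lemma 4

We have $S\le m\le S^2/32$ and $m/S\le(5/2)^J\le5m/(2S)\le S/12$. Since $5<6<(5/2)^2$, it follows that

$$2^J\le\frac S{12},\qquad6^J\le\frac{S^2}{144},\qquad5^{J+1}\le\frac{32m^2}{S^2}\le m .\tag{12}$$

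**Step 1: every pass can start.** We have $\sum_ad_J(a)=N$, and at most $S+3\cdot2^J\le2S$ terms are nonzero. So $N\ge16S$ gives some $a$ with $d_J(a)\ge8$. The window $W_J(a)$ is covered by at most

$$3\cdot2^Jm/S+2\le3\cdot5^J+2\le5^{J+1}$$

nonempty base cells. By (12), the interval $V$ exists.

**Step 2: every firing is legal.** Separating the leading binary digit of each of the three uniform variables gives the standard two-scale relation

$$d_j(a)=\frac18\sum_{k=0}^3\binom3k\,d_{j-1}(a+k2^{j-1}).\tag{13}$$

The generating function of $\phi_j$, multiplied by $(1-v)^2$, equals

$$8^{-j}(1-v^{2^j})^2(1+v+\dots+v^{2^j-1}).$$

Hence the second differences of $\phi_j$ are at most $2\cdot8^{-j}$ in absolute value. A firing at a site other than $1$ and $S-1$ therefore changes $d_j(a)$ by at most $2\cdot8^{-j}$.

We claim that Visit$(j,a)$ is always entered with $d_j(a)\ge8-6(3/4)^j$. This holds for $j=J$ by Step 1. Within Visit$(j,a)$, fewer than $6^j$ firings precede each choice of a child. By the early exit, none of them was at site $1$ or $S-1$. At that moment,

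$$d_j(a)\ge8-6(3/4)^j-2(3/4)^j=8-6(3/4)^{j-1}.$$

By (13), the chosen child has at least this density, which proves the claim. For $j=0$ it says that $\rho(a)\ge2$. Thus $\rho$ stays nonnegative, and $\psi$ stays concave and nonnegative.

**Step 3: number of moves.** Let $T_j$ be the largest number of moves in a level-$j$ visit. Lemma 3 gives $T_0=0$ and $T_j\le6(T_{j-1}+4\cdot5^j)$. Hence $T_j\le120\cdot6^j$, and a pass takes at most $140\cdot6^J$ moves.

Each firing lowers $\sum_c\psi(c)$ by one, and this sum starts below $11S^3$. A pass without an early exit makes $6^J$ firings, so there are at most $11S^3/6^J$ such passes. Each early exit loses a chip, so there are at most $128S$ other passes. By (12), all passes together take at most

$$140\,(11S^3+128S\cdot6^J)\le1700S^3$$

moves. Steps 1 and 3 of the algorithm add at most $4M$.

**Step 4: energy.** For $j\le J$, a level-$j$ window divided into $5^j$ equal cells has energy at most $\theta_j=9(4/5)^j/S^2$. By (12), the equal division of $V$ has energy $5^{J+1}/m^2\le\theta_{J+1}:=32/S^2$. Regard $V$ as a window of level $J+1$.

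After a level-$(j+1)$ window is focused, its two flanks have total energy at most $\frac52\theta_{j+1}$. While that focus is being made or undone, Lemma 3 bounds the energy in the window by $\frac72\theta_{j+1}+\theta_j$.

At any time during a pass, the partition consists of base cells outside $V$, the flanks of the open focuses, and one innermost window. Its energy is thus at most

$$\frac1m+\frac72\sum_{j=0}^{J+1}\theta_j\le\frac1m+\frac{270}{S^2}\le\frac1M+\frac{334}{S^2},$$

where we used $\lfloor S^2/32\rfloor\ge S^2/64$. If $m<M$, the energy in Steps 1 and 3 of the algorithm is at most $1/M+1/m\le1/M+64/S^2$.

**Step 5: a concave envelope.** Let $\Psi$ be the piecewise linear function with $\Psi(c/S)=\psi(c)/(32S^2)$. Initially it interpolates $2y(1-y)$, and it dominates $y(1-y)$. On the two end segments this is immediate. Elsewhere the interpolation error is at most $1/(2S^2)\le y(1-y)$.

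Take $f:[0,1]\to[0,1]$ with mean $\overline f$, and apply the projections of the block to it in order. Let $F(y)$ be the integral over $[0,y]$ of the current function minus $\overline f$. We claim that $|F|\le\Psi$ at all times.

- Initially $F(y)=(1-y)\int_0^yf-y\int_y^1f$, so $|F(y)|\le y(1-y)\le\Psi(y)$.
- A projection replaces $F$ by a linear interpolant. This preserves $|F|\le\Psi$ because $\Psi$ is concave. As in the censoring principle [13], additional averaging does no harm.
- When site $a$ is fired, $W_0(a)=[\frac{a-1}S,\frac{a+1}S]$ is a single cell, so $F$ is affine on it. The firing changes $\Psi$ only in the interior of this cell and leaves it concave. The inequality holds at the endpoints of the cell, and hence inside it.

At termination, $N=\psi(1)+\psi(S-1)<16S$. Since $F$ and $\Psi$ both vanish at $0$ and $1$,

$$|F'(0^+)|+|F'(1^-)|\le\Psi'(0^+)-\Psi'(1^-)=\frac N{32S}<\frac12 .$$

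If $f$ is monotone, so is $\Phi f$, and its spread is $|F'(1^-)-F'(0^+)|<\frac12$.

**Step 6: general inputs.** Let $I_1$ and $I_2$ be cells of the final uniform partition, with $I_1$ to the left. The value of $\Phi f$ on $I_2$ minus its value on $I_1$ equals $\langle f,\kappa\rangle$, where

$$\kappa=M\,\Phi^*(\mathbf 1_{I_2}-\mathbf 1_{I_1})$$

and $\Phi^*$ is the product of the same projections in reverse order.

The function $\mathbf 1_{I_2}-\mathbf 1_{I_1}$ is nonpositive to the left of some point and nonnegative to its right. Averaging over cells preserves this property, because at most one cell straddles the point. So $\kappa$ has the property at some point $y_0$, and $\int\kappa=0$. For $0\le f\le1$ we conclude that

$$|\langle f,\kappa\rangle|\le\langle\mathbf 1_{[y_0,1]},\kappa\rangle\le\operatorname{osc}\Phi\mathbf 1_{[y_0,1]}<\tfrac12 ,$$

by Step 5. Hence the block is merging. ∎
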